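# A Tracking Theorem and an Exact Convergence Criterion for the Multi-Step Implicit Hybrid Steepest-Descent Method

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study the algorithm of Ceng, Lur and Wen for generalized mixed equilibrium problems, inverse strongly monotone variational inequalities and countably many nonexpansive fixed point problems with a nonempty common solution set $\Omega$ in a real Hilbert space. The algorithm is steered by two Lipschitz operators. Suppose that both are strongly monotone and that the combined step sizes tend to zero and are not summable. We prove that the iterates are then asymptotic in norm to those of the projection method on $\Omega$, however the two operators are mixed and even if neither sequence converges. No error bound or compactness of the constraints is assumed. Under the same assumptions we obtain, for each individual problem, a necessary and sufficient condition for convergence. For small summable steps we approximately locate the weak limit, provided the unsteered iteration converges in norm. The results follow from a general tracking theorem for pointwise relatively compact families of uniformly Lipschitz steering operators.**

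*Keywords: Implicit hybrid steepest-descent method; Generalized mixed equilibrium; Variational inequality; Projection method; Tracking*

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\mathrm{Fix}(S)$ for the fixed point set of a mapping $S$, and $\rightharpoonup$ for weak convergence. For $A:C\to H$, the variational inequality problem (VIP) asks for $x\in C$ with

$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solutions form the set $\mathrm{VI}(C,A)$.

Given also $\Theta:C\times C\to\mathbf R$ and a proper, convex, lower semicontinuous function $\varphi$ on $C$, the generalized mixed equilibrium problem (GMEP) of Peng and Yao [2] asks for $x\in C$ with

$$\Theta(x,y)+\varphi(y)+\langle Ax,y-x\rangle\ge\varphi(x),\quad\forall y\in C.\tag{1.2}$$

Its solutions form the set $\mathrm{GMEP}(\Theta,\varphi,A)$. The customary hypotheses are (A1)–(A4) below, together with one of (B1) and (B2).

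(A1) $\Theta$ vanishes on the diagonal.

(A2) $\Theta(x,y)+\Theta(y,x)\le0$ on $C\times C$.

(A3) $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$ for $x,y,z\in C$.

(A4) Every $\Theta(x,\cdot)$ is convex and lower semicontinuous.

(B1) Given $x\in H$ and $r>0$, some $y_x\in C$ satisfies $\Theta(z,y_x)+\varphi(y_x)+r^{-1}\langle y_x-z,z-x\rangle<\varphi(z)$ for all $z\in C$ outside a bounded set.

(B2) $C$ is bounded.

**Proposition 1.1** (see [2,3]). Under these hypotheses, for each $r>0$ and $x\in H$ exactly one point $z=T_r^{(\Theta,\varphi)}x\in C$ satisfies

$$\Theta(z,y)+\varphi(y)+r^{-1}\langle y-z,z-x\rangle\ge\varphi(z),\quad\forall y\in C.$$

The mapping $T_r^{(\Theta,\varphi)}$ is firmly nonexpansive.

Building on Yamada [4] and Ceng *et al.* [5], Ceng, Lur and Wen [1] introduced algorithm (2.1) below. It seeks a point of the common solution set $\Omega$ of finitely many GMEPs, finitely many VIPs and countably many fixed point problems. It is steered by an operator $\mu F-\gamma f$ with weight $\sigma_n$ and by an operator $V-\gamma f$ with weight $\alpha_n$. Their Theorem 2.1 keeps a third parameter $\beta_n$ away from $0$ and $1$ and has two parts. If

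$$\|x_{n+1}-x_n\|\to0,\qquad\sigma_n\to0,\qquad\sum\sigma_n=\infty,\qquad\alpha_n/\sigma_n\to0,$$

the iterates converge strongly to the point of $\mathrm{VI}(\Omega,\mu F-\gamma f)$. If $\sum(\alpha_n+\sigma_n)<\infty$, they converge weakly to an unspecified point of $\Omega$.

Assumptions such as $\|x_{n+1}-x_n\|\to0$ can be removed by the technique of Maingé [6], and we do not regard that alone as new. Cegielski, Reich and Zalas [7, Section 6.2] give strong convergence of hybrid steepest descent for weakly regular sequences of strongly quasi-nonexpansive mappings, with one fixed steering operator. Aoyama and Kohsaka [8] allow a sequence of contractions, provided they agree on the common fixed point set. Rates under error bounds appear in [9,10]. These arguments compare the iterates with a single point known in advance. When two steering operators keep competing, there need be no such point.

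Comparison with a moving point is familiar from product formulas for nonlinear semigroups on bounded time intervals [11] and from stochastic approximation [12]. The closest results of this kind known to us are those of Mathkar and Borkar [13] and Shah and Borkar [14], which are finite-dimensional. In infinite dimensions, bounded iterates with vanishing residuals may stay at a positive distance from $\Omega$, as in Hundal's example [15].

In this paper we prove a tracking theorem in norm in an arbitrary Hilbert space. For strongly monotone Lipschitz steering operators, it describes the asymptotic behavior of (2.1) whenever $\sigma_n+\alpha_n/\beta_n$ tends to zero and is not summable. A version that is uniform over small steps gives information on the limit in the summable case. Our main theorem contains both parts of [1, Theorem 2.1].

## 2 Main Results

A mapping $A$ is $a$-inverse strongly monotone, where $a>0$, if $\langle Ax-Ay,x-y\rangle\ge a\|Ax-Ay\|^2$ on its domain. We fix positive integers $M,N$ and the following data.

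- For $k\le M$, the pair $(\Theta_k,\varphi_k)$ is as in Proposition 1.1, $A_k:H\to H$ is $\mu_k$-inverse strongly monotone, and $r_{k,n}\in[e_k,f_k]\subset(0,2\mu_k)$.
- For $i\le N$, $B_i:C\to H$ is $\eta_i$-inverse strongly monotone, and $\lambda_{i,n}\in[a_i,b_i]\subset(0,2\eta_i)$.
- For $j\ge1$, $T_j:H\to H$ is nonexpansive and $0<\lambda_j\le b<1$. The $W$-mapping is $W_n=U_{n,1}$, where $U_{n,n+1}=I$ and $U_{n,j}=\lambda_jT_jU_{n,j+1}+(1-\lambda_j)I$.
- $F,f:H\to H$ are Lipschitz, $V$ is bounded and linear, and $\mu,\gamma\ge0$. The number $L\ge1$ bounds both $\mu\,\mathrm{Lip}(F)+\gamma\,\mathrm{Lip}(f)$ and $\|V\|+\gamma\,\mathrm{Lip}(f)$.
- The following closed convex set is nonempty:

$$\Omega=\bigcap_{j\ge1}\mathrm{Fix}(T_j)\cap\bigcap_{k\le M}\mathrm{GMEP}(\Theta_k,\varphi_k,A_k)\cap\bigcap_{i\le N}\mathrm{VI}(C,B_i).$$

Let $\alpha_n,\sigma_n\in[0,1)$, $\beta_n\in(0,1]$ and $x_1\in H$. The algorithm of [1] is

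$$\begin{cases}
u_n=T_{r_{M,n}}^{(\Theta_M,\varphi_M)}(I-r_{M,n}A_M)\cdots T_{r_{1,n}}^{(\Theta_1,\varphi_1)}(I-r_{1,n}A_1)x_n,\\
z_n=P_C(I-\lambda_{N,n}B_N)\cdots P_C(I-\lambda_{1,n}B_1)u_n,\\
y_n=\alpha_n\gamma f(y_n)+\beta_nz_n+((1-\beta_n)I-\alpha_nV)W_ny_n,\\
x_{n+1}=\sigma_n\gamma f(y_n)+(I-\sigma_n\mu F)W_ny_n.
\end{cases}\tag{2.1}$$

Define the combined step, the mixing ratio and the mixed operators by

$$h_n=\sigma_n+\frac{\alpha_n}{\beta_n},\qquad\theta_n=\frac{\alpha_n}{\beta_nh_n},\qquad\Phi_\theta=(1-\theta)\mu F+\theta V-\gamma f,\tag{2.2}$$

with $\theta_n=0$ if $h_n=0$. The equation for $y_n$ has a unique solution when $h_n\le1/(2L)$, by Lemma 2.6. In our results this can fail for only finitely many $n$, and for those $y_n$ may be any solution.

Fix $c\in[-L,L]$ such that $\langle\Phi_\theta x-\Phi_\theta y,x-y\rangle\ge c\|x-y\|^2$ for all $x,y\in H$ and $\theta\in[0,1]$. The choice $c=-L$ is always possible. If $c>0$, we write $x_\theta^*$ for the unique point of $\mathrm{VI}(\Omega,\Phi_\theta)$.

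The hypotheses of [1] give $c>0$. There $F$ is $\kappa$-Lipschitz and $\eta$-strongly monotone, $f$ is $l$-Lipschitz, $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$, and $\gamma l<\min\{\tau,\bar\gamma\}$, where $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}\le\mu\eta$. Hence one may take $c=\min\{\mu\eta,\bar\gamma\}-\gamma l$.

We compare (2.1) with the projection method

$$\xi_1\in\Omega,\qquad\xi_{n+1}=P_\Omega(\xi_n-h_n\Phi_{\theta_n}\xi_n).\tag{2.3}$$

The *duration* of an integer interval $\Delta=[m,n)$ is $t(\Delta)=t(m,n)=\sum_{k=m}^{n-1}h_k$. Finite intervals $\Delta_j$ form a *window sequence* if $\min\Delta_j\to\infty$ and $\inf_jt(\Delta_j)>0$. When $\sum h_n=\infty$, let $\theta_-$ and $\theta_+$ be the infimum and supremum of all limits of

$$\theta(\Delta_j)=\frac1{t(\Delta_j)}\sum_{n\in\Delta_j}h_n\theta_n$$

along window sequences. Clearly $\liminf\theta_n\le\theta_-\le\theta_+\le\limsup\theta_n$.

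**Theorem 2.1.** Let $\{x_n\}$ satisfy (2.1).

(I) Suppose that $c>0$, $h_n\to0$ and $\sum h_n=\infty$. Then, for every $\xi_1\in\Omega$,

$$\|x_n-\xi_n\|\to0.$$

The sequence $\{x_n\}$ is relatively compact in norm, $\mathrm{dist}(x_n,\Omega)\to0$, and $\|x_{n+1}-x_n\|\to0$. Moreover, the following are equivalent:

(1) $\{x_n\}$ converges weakly;

(2) $\{x_n\}$ converges strongly;

(3) $x^*_{\theta_-}=x^*_{\theta_+}$.

When they hold, the limit is the point in (3).

(II) If $\sum h_n<\infty$, then $x_n\rightharpoonup w\in\Omega$, whatever the sign of $c$.

(III) Fix $x_1$, $\{r_{k,n}\}$, $\{\lambda_{i,n}\}$ and $\{\beta_n\}$. Let $\{x_n^0\}$ be the unsteered sequence, obtained with $\alpha_n=\sigma_n=0$. Let $w^0$ be its weak limit, put $d=\lim\|x_n^0-w^0\|$, and take $\xi_1=w^0$. Let $\varepsilon>0$ and $\Sigma\in(0,\infty]$, with $\Sigma<\infty$ if $c\le0$. Then there are $\delta>0$ and $m\ge1$ such that

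$$\|x_n-\xi_n\|\le d\,e^{-ct(1,n)}+\varepsilon,\quad\forall n\ge m,\tag{2.4}$$

for all $\{\alpha_n\},\{\sigma_n\}$ with $\sup h_n\le\delta$ and $\sum h_n\le\Sigma$. If these steps are summable, then $\xi_n$ has a strong limit $\xi_\infty$, and

$$\|w-\xi_\infty\|\le d\,e^{-c\sum h_n}+\varepsilon.$$

Note that $d=0$ exactly when the unsteered sequence converges strongly, as it does if $\dim H<\infty$.

We derive Theorem 2.1 from a statement about sequences that satisfy one inequality. Until Lemma 2.6, $\Omega$ is any nonempty closed convex set, with normal cones

$$\mathcal N(p)=\{\nu:\langle\nu,q-p\rangle\le0\ \ \forall q\in\Omega\},\quad p\in\Omega.$$

We assume the following, with $L\ge1$ and $|c|\le L$.

(H1) $\mathcal G$ is a nonempty convex set of $L$-Lipschitz mappings $G:H\to H$ satisfying $\langle Gx-Gy,x-y\rangle\ge c\|x-y\|^2$. For each $p\in\Omega$, the set $\{Gp:G\in\mathcal G\}$ is relatively compact.

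(H2) The functions $\mathcal R_n:H\to[0,\infty)$ vanish on $\Omega$. If $n_i\to\infty$, $v_i\rightharpoonup v$ and $\mathcal R_{n_i}(v_i)\to0$, then $v\in\Omega$.

By (H1), $\mathcal GK=\{Gp:G\in\mathcal G,\ p\in K\}$ is relatively compact for every compact $K\subset\Omega$. Fix any $\Gamma$ such that $\|Gx\|^2\le\Gamma(1+\|x\|^2)$ for all $G\in\mathcal G$ and $x\in H$.

A *control* is a sequence $(h_n,G_n)_{n\ge m}$ in $[0,1]\times\mathcal G$. A sequence $\{x_n\}_{n\ge m}$ is *admissible* for it if, for all $p\in\Omega$,

$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-2h_n\langle G_nx_n,x_n-p\rangle-\mathcal R_n(x_n)^2\\&+\Gamma h_n^2(1+\|x_n\|^2+\|p\|^2).\end{aligned}\tag{2.5}$$

A *projected orbit* is given by $\xi_m\in\Omega$ and $\xi_{n+1}=P_\Omega(\xi_n-h_nG_n\xi_n)$. It is admissible, and $\|\xi_{n+1}-\xi_n\|\le h_n\|G_n\xi_n\|$. We put

$$G_\Delta=\frac1{t(\Delta)}\sum_{n\in\Delta}h_nG_n\in\mathcal G,$$

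choosing $G_\Delta\in\mathcal G$ arbitrarily if $t(\Delta)=0$.

**Theorem 2.2.** Assume (H1) and (H2). Below, $\{x_n\}$ is admissible and $\{\xi_n\}$ is a projected orbit for the same control.

(i) Let $K\subset\Omega$ be nonempty and compact, $r,\varepsilon>0$, and $\Sigma\in(0,\infty]$, with $\Sigma<\infty$ if $c\le0$. There is $\delta>0$, independent of $m$, the control and the two sequences, such that

$$\|x_n-\xi_n\|\le e^{-ct(m,n)}\|x_m-\xi_m\|+\varepsilon\tag{2.6}$$

whenever $\sup h_k\le\delta$, $\|x_m\|\le r$, $\xi_m\in K$, $n\ge m$ and $t(m,n)\le\Sigma$.

(ii) If $c>0$, $h_n\to0$ and $\sum h_n=\infty$, then both sequences are relatively compact and $\|x_n-\xi_n\|\to0$. They converge to $p\in\Omega$ if and only if, for every window sequence,

$$\mathrm{dist}(-G_{\Delta_j}p,\mathcal N(p))\to0.\tag{2.7}$$

We need three lemmas. The letter $\Lambda$ denotes constants that may change from line to line, and $p_*\in\Omega$ is fixed.

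**Lemma 2.3.** For finite $r,\Sigma$ there is $R$ such that every admissible sequence with $\|x_m\|\le r$ satisfies

$$\|x_n\|\le R,\qquad\sum_{k=m}^{n-1}\mathcal R_k(x_k)^2\le R\qquad\text{whenever }t(m,n)\le\Sigma.$$

If $c>0$, there is $\delta_0\in(0,c/L^2]$ such that, for controls with $\sup h_n\le\delta_0$, the first bound holds for all $n\ge m$ with $R$ independent of $\Sigma$.

*Proof.* With $E_n=\|x_n-p_*\|^2$, (2.5) and (H1) give

$$E_{n+1}+\mathcal R_n(x_n)^2\le(1-2ch_n)E_n+\Lambda h_n\sqrt{E_n}+\Lambda h_n^2(1+E_n).$$

The right side is at most $E_n+\Lambda h_n(1+E_n)$. Iteration bounds $E_n$, and summation then bounds the residuals. If $c>0$ and $\delta_0$ is small, the right side is at most $(1-ch_n)E_n+\Lambda h_n$. Hence $E_n\le\max\{E_m,\Lambda/c\}$. ∎

**Lemma 2.4.** Let $\{x_n\}$ be admissible, let $\Delta=[k,k')$ have duration $s\le1$, and let $p\in\Omega$. Suppose that $p,x_k,\dots,x_{k'}$ have norm at most $R$. Put

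$$p'=P_\Omega(p-sG_\Delta p),\qquad\nu=p-sG_\Delta p-p'\in\mathcal N(p').$$

Then $\|\nu\|\le\Lambda s$ and

$$\|x_{k'}-p\|^2\le e^{-2cs}\|x_k-p\|^2-2\sum_{n\in\Delta}h_n\langle G_np,x_n-p\rangle+\Lambda s^2,\tag{2.8}$$

$$\begin{aligned}\|x_{k'}-p'\|^2\le{}&e^{-2cs}\|x_k-p\|^2+2\sum_{n\in\Delta}h_n\langle G_np,x_{k'}-x_n\rangle\\&+2\langle\nu,x_{k'}-p'\rangle+\Lambda s^2,\end{aligned}\tag{2.9}$$

where $\Lambda$ depends only on $R$ and the fixed data. If $\{x_n\}$ is a projected orbit, the two middle terms of (2.9) can be omitted.

*Proof.* By (2.5) and (H1),

$$\|x_{n+1}-p\|^2\le e^{-2ch_n}\|x_n-p\|^2-2h_n\langle G_np,x_n-p\rangle+\Lambda h_n^2.$$

When this is iterated over $\Delta$, the last two terms acquire factors $1+O(s)$, and their absolute values sum to $O(s)$. Since $\sum_\Delta h_n^2\le s^2$, we get (2.8).

Both $\|p-p'\|$ and $\|\nu\|$ are at most $s\|G_\Delta p\|$. Therefore

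$$\begin{aligned}\|x_{k'}-p'\|^2&\le\|x_{k'}-p\|^2+2\langle p-p',x_{k'}-p'\rangle\\&\le\|x_{k'}-p\|^2+2s\langle G_\Delta p,x_{k'}-p\rangle+2\langle\nu,x_{k'}-p'\rangle+\Lambda s^2.\end{aligned}$$

Together with (2.8), this gives (2.9). For a projected orbit, $\|x_{k'}-x_n\|\le\Lambda s$ on $\Delta$, and $\langle\nu,x_{k'}-p'\rangle\le0$ because $x_{k'}\in\Omega$. ∎

Suppose that $[m,n)$ is partitioned into blocks $\Delta_j=[n_j,n_{j+1})$, $0\le j<j_*$, of durations $s_j\le1$. Define the *coarse orbit* by

$$p_0=\xi_m,\qquad p_{j+1}=P_\Omega(p_j-s_jG_{\Delta_j}p_j).$$

It is a projected orbit for another control with the same total duration. The comparison of two discretizations in the next proof follows the idea of Moreau's catching-up method [16].

**Lemma 2.5.** Let $K\subset\Omega$ be nonempty and compact, and let $\Sigma<\infty$. Let $K_\Sigma$ consist of all points $\xi_n$ of projected orbits, over all controls, with $\xi_m\in K$ and $t(m,n)\le\Sigma$. Then $K_\Sigma$ is relatively compact. If $c>0$, so is the set $K_\infty$ obtained with no bound on the duration and with $\sup h_n\le\delta_0$.

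*Proof.* Fix $s\in(0,1/2]$. Consider a partition of $[m,n)$ in which every block is a single index or has duration at most $2s$. On a single index, the projected and coarse orbits undergo the same $(1+Ls_j)$-Lipschitz mapping. On the other blocks, use Lemmas 2.3 and 2.4. In both cases,

$$\|\xi_{n_{j+1}}-p_{j+1}\|^2\le e^{2Ls_j}\|\xi_{n_j}-p_j\|^2+\Lambda ss_j.$$

Consequently, with $\Lambda$ independent of $s$ and of the control,

$$\|\xi_n-p_{j_*}\|^2\le\Lambda s.\tag{2.10}$$

There is such a partition with $j_*\le3\Sigma/s+1$. Indeed, isolate the indices with $h_k>s$, and cut each remaining run into blocks of duration in $[s,2s]$ and at most one shorter block.

The sets $K^{(0)}=K$ and $K^{(j+1)}=P_\Omega\big(K^{(j)}-[0,1]\,\overline{\mathcal GK^{(j)}}\big)$ are compact and increasing, and $p_j\in K^{(j)}$. By (2.10), $K_\Sigma$ lies within $\sqrt{\Lambda s}$ of a compact set. Since $s$ is arbitrary, $K_\Sigma$ is totally bounded.

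Now let $c>0$. The set $K_\infty$ is bounded by Lemma 2.3. For $h\le c/L^2$, the mapping $P_\Omega(I-hG)$ is $e^{-ch/2}$-Lipschitz. If $t(m,n)>\Sigma+1$, choose $k\in[m,n)$ with $\Sigma\le t(k,n)\le\Sigma+1$, and restart the orbit at time $k$ from a point of $K$. This shows that $K_\infty$ lies within $\mathrm{diam}(K_\infty)e^{-c\Sigma/2}$ of $K_{\Sigma+1}$. Let $\Sigma\to\infty$. ∎

*Proof of Theorem 2.2.* (i) First let $\Sigma<\infty$. Enlarge $r$ so that it bounds $K$, and take $R$ from Lemma 2.3. The sets $K'=\overline{K_\Sigma}$ and $\mathcal V=\overline{\mathcal GK'}$ are compact. Fix $\varrho\in(0,1)$. In Steps 1–3, $\Lambda$ depends only on $K,r,\Sigma$ and the fixed data, and $n>m$ satisfies $t(m,n)\le\Sigma$.

*Step 1: bounded variation in finitely many directions.* The sum in (2.9) could be large if $x_k$ oscillated in phase with $G_k$. We exclude this by using the difference of two squared distances, as in Opial's argument [17].

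Since $\Omega-\Omega$ is convex and symmetric, its linear span is

$$Y=\{\ell(q-q'):\ell\ge0,\ q,q'\in\Omega\}.$$

The space $Y+Y^\perp$ is dense in $H$. Hence there are finitely many vectors

$$v_i=\ell_i(q_i-q_i')+w_i,\qquad q_i,q_i'\in\Omega,\quad w_i\in Y^\perp,$$

such that every point of $\mathcal V$ is within $\varrho$ of one of them.

For fixed $q\in\Omega$, (2.5) gives $\|x_{k+1}-q\|^2-\|x_k-q\|^2\le\Lambda_qh_k$ on $[m,n)$. The nonnegative sequence $\|x_k-q\|^2$ therefore has total variation at most $(r+\|q\|)^2+2\Lambda_q\Sigma$ on $[m,n]$. Also,

$$2\langle q-q',x\rangle=\|x-q'\|^2-\|x-q\|^2+\|q\|^2-\|q'\|^2.$$

It follows that

$$\sum_{k=m}^{n-1}\omega_k\le\Gamma_\varrho,\qquad\omega_k:=\max_i|\langle\ell_i(q_i-q_i'),x_{k+1}-x_k\rangle|,\tag{2.11}$$

where $\Gamma_\varrho$ is independent of $m,n$, the control and the sequence. Choose $s\in(0,1/2]$ with $s(1+\Gamma_\varrho)\le\varrho$.

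*Step 2: choice of $\delta$ and of the blocks.* Let $Z$ consist of the pairs $(p_*,\pm w_i)$ and the pairs $(P_\Omega v,v-P_\Omega v)$ with $v\in K'-[0,1]\mathcal V$. It is a compact set of pairs $(p,\nu)$ with $\nu\in\mathcal N(p)$. There is an integer $k_0\ge1$ such that

$$\langle\nu,x-p\rangle\le\varrho s\tag{2.12}$$

whenever $(p,\nu)\in Z$, $\|x\|\le R$, $k\ge k_0$ and $\mathcal R_k(x)\le1/k_0$. Otherwise, take counterexamples for $k_0\to\infty$, and pass to a subsequence on which the pairs converge strongly and the points converge weakly. By (H2), we obtain $(p,\nu)\in Z$ and $x\in\Omega$ with $\langle\nu,x-p\rangle\ge\varrho s$, a contradiction.

Call $k\in[m,n)$ *good* if $k\ge k_0$ and $\mathcal R_k(x_k)\le1/k_0$, and *bad* otherwise. By Lemma 2.3 there are at most $k_1=k_0+Rk_0^2$ bad indices. Put $\delta=s/(k_1+1)$ and assume $\sup h_k\le\delta$. The bad indices then have total duration at most $s$.

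Set $n_0=m$. Given $n_j<n$, let $n_{j+1}$ be the first good $k>n_j$ with $t(n_j,k)\ge s$, or $n$ if there is none. Every block has duration $s_j\le s+(k_1+1)\delta=2s$. For every block except the last, $s_j\ge s$ and $n_{j+1}$ is good.

*Step 3: comparison with the coarse orbit.* The coarse orbit of this partition lies in $K'$. Apply (2.9) on $\Delta_j$ with $p=p_j$. The resulting pair $(p_{j+1},\nu)$ belongs to $Z$.

Suppose that $\Delta_j$ is not the last block. By (2.12),

$$\langle\nu,x_{n_{j+1}}-p_{j+1}\rangle\le\varrho s_j.$$

For good $k\in\Delta_j$, choose $v_i$ within $\varrho$ of $G_kp_j$. Using (2.12) for $(p_*,w_i)$ at $x_{n_{j+1}}$ and for $(p_*,-w_i)$ at $x_k$, we get

$$\langle G_kp_j,x_{n_{j+1}}-x_k\rangle\le2R\varrho+\sum_{k'\in\Delta_j}\omega_{k'}+2\varrho s.$$

For bad $k$, the left side is at most $\Lambda$. Thus the last three terms of (2.9) add up to at most

$$\Lambda\Big((\varrho+s)s_j+s\sum_{k\in\Delta_j}\omega_k+\sum_{k\in\Delta_j\text{ bad}}h_k\Big).$$

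On the last block they add up to at most $\Lambda s$, by boundedness.

By (2.11), the sum of these nonnegative bounds is at most $\Lambda(\varrho+s+s\Gamma_\varrho)\le2\Lambda\varrho$. Iterating (2.9) multiplies each of them by at most $e^{2L\Sigma}$, so

$$\|x_n-p_{j_*}\|^2\le e^{-2ct(m,n)}\|x_m-\xi_m\|^2+\Lambda\varrho.$$

Estimate (2.10) applies to the same partition. Hence (2.6) holds with $\Lambda\sqrt\varrho$ in place of $\varepsilon$. Since $\Lambda$ does not depend on $\varrho$, the case $\Sigma<\infty$ is proved.

*Step 4: infinite duration.* Let $c>0$ and $\sup h_k\le\delta_0$. By Lemmas 2.3 and 2.5, all $x_k$ lie in a fixed ball and all $\xi_k$ lie in the compact set $\overline{K_\infty}$. Apply the finite case to this ball and this set, with duration $2$ and accuracy $\varepsilon'$. Cut $[m,n)$ into intervals of duration in $[1,2]$ and possibly a shorter final one. Applying (2.6) on them successively gives

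$$\|x_n-\xi_n\|\le e^{-ct(m,n)}\|x_m-\xi_m\|+\varepsilon'\Big(1+\frac1{1-e^{-c}}\Big).$$

This proves (i).

(ii) Lemmas 2.3 and 2.5, applied to a tail, show that $\{x_n\}$ is bounded and that $K=\overline{\{\xi_n\}}$ is compact. Apply (i) with $\Sigma=\infty$, starting at an index beyond which $h_n\le\delta$. It gives $\limsup\|x_n-\xi_n\|\le\varepsilon$ for every $\varepsilon>0$. Hence $\|x_n-\xi_n\|\to0$, and $\{x_n\}$ is relatively compact as well.

Suppose that $\xi_n\to p$. Let $\{\Delta_j\}$ be a window sequence and $q\in\Omega$. Sum (2.5) for $\{\xi_n\}$ and $q$ over $\Delta_j$, and divide by $t(\Delta_j)$. The telescoped term and the terms in $h_n^2$ tend to zero. Since the $G_n$ are uniformly Lipschitz,

$$\limsup_j\langle G_{\Delta_j}p,p-q\rangle\le0.$$

Every cluster point of the relatively compact sequence $\{-G_{\Delta_j}p\}$ therefore lies in $\mathcal N(p)$. This is (2.7).

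Conversely, assume (2.7). Fix $s\in(0,1/2]$, and cut a tail of the integers into blocks $\Delta_j=[n_j,n_{j+1})$ of durations $s_j\in[s,2s]$. On $\Delta_j$ we have $\|\xi_n-\xi_{n_j}\|\le\Lambda s$, so (2.8) gives

$$\|\xi_{n_{j+1}}-p\|^2\le e^{-2cs}\|\xi_{n_j}-p\|^2+2s_j\langle-G_{\Delta_j}p,\xi_{n_j}-p\rangle+\Lambda s^2.$$

By (2.7), the middle term has nonpositive upper limit. Hence $\limsup_n\|\xi_n-p\|^2\le\Lambda s$, with $\Lambda$ independent of $s$. Let $s\to0$. ∎

We return to algorithm (2.1). Write

$$Q_{k,n}=T_{r_{k,n}}^{(\Theta_k,\varphi_k)}(I-r_{k,n}A_k),\qquad Q_{M+i,n}=P_C(I-\lambda_{i,n}B_i)P_C.$$

Since $u_n\in C$, we have $z_n=Q_{M+N,n}\cdots Q_{1,n}x_n$. Let $Q_1,\dots,Q_{M+N}$ be the same mappings with the smallest parameters $e_k$ and $a_i$. All these mappings are nonexpansive, and their fixed point sets are the corresponding GMEP and VIP solution sets.

By Shimoji and Takahashi [18], under our assumptions $W_n$ converges pointwise to a nonexpansive mapping $W$ with $\mathrm{Fix}(W)=\bigcap_j\mathrm{Fix}(T_j)$. The recursion for $U_{n,j}$ gives $\|W_{n+1}x-W_nx\|\le2b^{n+1}\|x-p\|$ for $p\in\Omega$. Thus $\|Wx-W_nx\|=O(b^n)$ uniformly on bounded sets.

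**Lemma 2.6.** There are $c_1,\Gamma>0$ such that

$$\mathcal G=\{\Phi_\theta:0\le\theta\le1\},\qquad\mathcal R_n(x)=c_1\Big(\sum_{k=1}^{M+N}\|x-Q_kx\|+\|x-W_nx\|\Big)$$

satisfy (H1) and (H2), and the following holds. Whenever $h_n\le1/(2L)$, the point $y_n$ exists and is unique, and (2.5) holds with $G_n=\Phi_{\theta_n}$.

*Proof.* Condition (H1) is clear. Condition (H2) follows from the uniform convergence of $W_n$ and the demiclosedness principle [19]: if $S$ is nonexpansive, $v_i\rightharpoonup v$ and $v_i-Sv_i\to0$, then $Sv=v$.

Let $J_n$ be the resolvent of the maximal monotone operator $\beta_n^{-1}(1-\beta_n)(I-W_n)$. There is $c_0>0$ such that each $S\in\{Q_{k,n},J_n,W_n\}$ satisfies

$$\|Sx-p\|^2\le\|x-p\|^2-c_0\|x-Sx\|^2,\quad x\in H,\ p\in\Omega.\tag{2.13}$$

Indeed, $J_n$ is firmly nonexpansive and $W_n$ is $\lambda_1$-averaged. For $S=T_r(I-rA_k)$, where $T_r=T_r^{(\Theta_k,\varphi_k)}$, use

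$$\begin{aligned}\|Sx-p\|^2\le{}&\|x-p\|^2-r(2\mu_k-r)\|A_kx-A_kp\|^2\\&-\|x-Sx-r(A_kx-A_kp)\|^2.\end{aligned}$$

The same estimate holds for $P_C(I-\lambda B_i)$ on $C$, and the extra factor $P_C$ is firmly nonexpansive.

Next, if $u=T_r(x-rA_kx)$ and $0<r'\le r$, the definition of $T_r$ gives

$$u=T_{r'}\big(u+\tfrac{r'}r(x-u)-r'A_kx\big).$$

Hence $\|u-T_{r'}(x-r'A_kx)\|\le\|x-u\|$. The projections are treated in the same way, using $\|P_Cx-u\|\le\|x-u\|$ for $u\in C$. Thus

$$\|x-Q_kx\|\le2\|x-Q_{k,n}x\|,\quad k\le M+N.\tag{2.14}$$

Put $g'=VW_ny_n-\gamma f(y_n)$ and $g''=\mu FW_ny_n-\gamma f(y_n)$. The last two lines of (2.1) are equivalent to

$$y_n=J_n\hat z,\qquad\hat z=z_n-\theta_nh_ng',\qquad x_{n+1}=W_ny_n-(1-\theta_n)h_ng''.\tag{2.15}$$

The equation for $y_n$ is a fixed point equation for a $\tfrac12$-contraction, so it has a unique solution.

Fix $p\in\Omega$ and put $\zeta=1+\|x_n\|+\|p\|$. The implied constants below are independent of $n,x_n,p$ and $\beta_n$. From

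$$\|y_n-p\|\le\|x_n-p\|+h_n\|\Phi_1p\|+\tfrac12\|y_n-p\|$$

we see that $y_n$, $W_ny_n$, $g'$ and $g''$ are $O(\zeta)$. Let $v_0=x_n$, $v_k=Q_{k,n}v_{k-1}$ and

$$D^2=\sum_{k=1}^{M+N}\|v_k-v_{k-1}\|^2+\|y_n-\hat z\|^2+\|y_n-W_ny_n\|^2.$$

Apply (2.13) to each factor, and expand the squares at the two steering steps in (2.15). This gives

$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-c_0D^2-2\theta_nh_n\langle g',z_n-p\rangle\\&-2(1-\theta_n)h_n\langle g'',W_ny_n-p\rangle+O(h_n^2\zeta^2).\end{aligned}$$

The points $v_k,y_n,W_ny_n$ are within $O(D+h_n\zeta)$ of $x_n$. The two inner product terms therefore add up to

$$-2h_n\langle\Phi_{\theta_n}x_n,x_n-p\rangle+O(h_n\zeta D+h_n^2\zeta^2).$$

This error is at most $\tfrac12c_0D^2+O(h_n^2\zeta^2)$. Finally, (2.14) and nonexpansiveness give

$$\sum_k\|x_n-Q_kx_n\|+\|x_n-W_nx_n\|=O(D+h_n\zeta).$$

So (2.5) holds for small $c_1$ and large $\Gamma$. ∎

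*Proof of Theorem 2.1.* (I) By Lemma 2.6, Theorem 2.2(ii) applies to a tail. It gives relative compactness and $\|x_n-\xi_n\|\to0$. Since $\xi_n\in\Omega$ and $\xi_{n+1}-\xi_n\to0$, the other two limits follow. Relative compactness makes (1) and (2) equivalent.

For $p\in\Omega$, the set

$$\{\theta\in[0,1]:x_\theta^*=p\}=\{\theta\in[0,1]:-\Phi_\theta p\in\mathcal N(p)\}$$

is closed and convex, because $\theta\mapsto\Phi_\theta p$ is affine. As $G_\Delta=\Phi_{\theta(\Delta)}$, condition (2.7) says that this set contains all limits of $\theta(\Delta_j)$ along window sequences. Equivalently, it contains $\theta_-$ and $\theta_+$. Thus $x_n\to p$ if and only if $x^*_{\theta_-}=x^*_{\theta_+}=p$.

(II) By Lemmas 2.6 and 2.3, $\{x_n\}$ is bounded and $\mathcal R_n(x_n)\to0$. By (H2), its weak cluster points lie in $\Omega$. For each $p\in\Omega$, (2.5) shows that the increases of $\|x_n-p\|^2$ are summable, so $\|x_n-p\|$ converges. These two facts give weak convergence by Opial's lemma [17,19].

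(III) Given $\varepsilon'>0$, choose $m$ with $\|x_m^0-w^0\|\le d+\varepsilon'$. Require $\delta\le\min\{1/m,1/(2L)\}$. By Lemma 2.3, $x_1,\dots,x_m$ and $\xi_1,\dots,\xi_m$ are bounded independently of the steps. Since $Q_{k,n}$, $J_n$ and $W_n$ are nonexpansive, (2.15) gives

$$\|x_m-x_m^0\|+\|\xi_m-w^0\|\le\Lambda m\delta.$$

By Lemma 2.5, $\xi_m$ lies in a compact subset of $\Omega$ that is independent of the steps. For small $\delta$, Theorem 2.2(i) now yields

$$\|x_n-\xi_n\|\le e^{Lm\delta}e^{-ct(1,n)}(d+\varepsilon'+\Lambda m\delta)+\varepsilon',\quad n\ge m.$$

The factor $e^{-ct(1,n)}$ is at most $1$ if $c>0$, and at most $e^{L\Sigma}$ otherwise. Choosing first $\varepsilon'$ and then $\delta$ small proves (2.4).

If $\sum h_n<\infty$, then $\sum\|\xi_{n+1}-\xi_n\|<\infty$, so $\xi_\infty$ exists. The last assertion follows from weak lower semicontinuity of the norm. ∎

Theorem 2.2 applies equally to the general hybrid steepest-descent method.

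**Corollary 2.7.** Let $\Omega$ be any nonempty closed convex set. Let $S_n:H\to H$ satisfy (2.13) with a common $c_0>0$, and let the functions $\|x-S_nx\|$ satisfy (H2). Let $G_n:H\to H$ be Lipschitz and strongly monotone with common constants, and let $\{G_np\}$ be relatively compact for every $p\in\Omega$. If $h_n\in[0,1]$, $h_n\to0$ and $\sum h_n=\infty$, then the conclusions of Theorem 2.2(ii) hold for

$$x_{n+1}=S_nx_n-h_nG_nS_nx_n.$$

*Proof.* The convex hull of $\{G_n\}$ satisfies (H1), since convex hulls of relatively compact subsets of $H$ are relatively compact. Expand $\|x_{n+1}-p\|^2$ and use (2.13). With $\zeta=1+\|x_n\|+\|p\|$, replacing $S_nx_n$ by $x_n$ in the inner product term costs

$$O(h_n\zeta\|x_n-S_nx_n\|)\le\tfrac12c_0\|x_n-S_nx_n\|^2+O(h_n^2\zeta^2).$$

Thus (2.5) holds with $\mathcal R_n(x)^2=\tfrac12c_0\|x-S_nx\|^2$. ∎

Steering a feasibility algorithm by summable descent steps is called superiorization. Its guarantee problem (see [20]) asks when the steered limit has a smaller objective value than the unsteered one. Part (III) gives a sufficient condition for (2.1), without convexity of the objective.

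**Corollary 2.8.** In the setting of Theorem 2.1(III), let $\alpha_n=0$ and $\mu F-\gamma f=\nabla\psi$. Suppose that $d=0$ and $w^0\notin\mathrm{VI}(\Omega,\nabla\psi)$. For $0<\Sigma_0\le\Sigma<\infty$ there is $\delta>0$ such that $\psi(w)<\psi(w^0)$ whenever $\sup\sigma_n\le\delta$ and $\Sigma_0\le\sum\sigma_n\le\Sigma$.

*Proof.* Choose $q\in\Omega$ and $a,\rho>0$ such that, for $\|x-w^0\|\le\rho$,

$$\langle\nabla\psi(x),x-q\rangle\ge a,\qquad\|x-q\|^2>\|w^0-q\|^2-a\Sigma_0.$$

If all $\xi_n$ stayed in this ball, then for small $\delta$ we would have $\|\xi_{n+1}-q\|^2\le\|\xi_n-q\|^2-a\sigma_n$. This contradicts the second inequality at $\xi_\infty$. Hence $\sum\|\xi_{n+1}-\xi_n\|\ge\rho$.

For $\delta\le1/L$, the descent inequality for projected gradient steps and the Cauchy–Schwarz inequality give

$$\psi(w^0)-\psi(\xi_\infty)\ge\sum_{\sigma_n>0}\frac{\|\xi_{n+1}-\xi_n\|^2}{2\sigma_n}\ge\frac{\rho^2}{2\Sigma}.$$

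The points $\xi_\infty$ lie in a fixed bounded set, and $\psi$ is Lipschitz on bounded sets. Apply (III) with small $\varepsilon$. ∎

An error bound makes the tracking quantitative. For a fixed target, rates under such bounds are given in [9,10].

**Proposition 2.9.** In Theorem 2.1(I), let $h_n\asymp n^{-a}$ with $0<a<1$. Suppose that for some $q\in(0,1]$, on each bounded set,

$$\mathrm{dist}(x,\Omega)\le\Lambda\Big(\sum_k\|x-Q_kx\|+\|x-Wx\|\Big)^q.$$

Then $\|x_n-\xi_n\|=O\big(h_n^{q/(4-2q)}\big)$, for arbitrary mixing ratios $\theta_n$.

*Proof.* The vector $\nu_n=\xi_n-h_n\Phi_{\theta_n}\xi_n-\xi_{n+1}\in\mathcal N(\xi_{n+1})$ has norm $O(h_n)$. Hence $\langle\nu_n,x_n-\xi_{n+1}\rangle\le\Lambda h_n\mathrm{dist}(x_n,\Omega)$. Put $E_n=\|x_n-\xi_n\|^2$. Combine (2.5) at $p=\xi_{n+1}$ with

$$\|x_n-\xi_{n+1}\|^2\le E_n+2\langle\xi_n-\xi_{n+1},x_n-\xi_{n+1}\rangle.$$

For large $n$ this gives

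$$\begin{aligned}E_{n+1}&\le(1-2ch_n)E_n+\Lambda h_n\big(\mathcal R_n(x_n)^q+b^{qn}\big)-\mathcal R_n(x_n)^2+\Lambda h_n^2\\&\le(1-2ch_n)E_n+\Lambda h_n^{2/(2-q)},\end{aligned}$$

by Young's inequality. Since $a<1$, induction gives $E_n=O(n^{-aq/(2-q)})$. ∎

**Example 2.10.** In (a) and (b), all $\Theta_k,\varphi_k,A_k,B_i$ vanish, $T_j=I$ and $\mu F=I$.

(a) *Both step conditions in (I) are necessary for tracking to hold for all data.* Let $H=\mathbf R$, $V=I$ and $\pi_n=(1-\sigma_n)/(1+\alpha_n/\beta_n)$. If $C=\{0\}$ and $\gamma f\equiv1$, then $\xi_n=0$ and $x_{n+1}=1-\pi_n$. This tends to zero only if $h_n\to0$. If $C=\mathbf R$, $f=0$, $x_1=1$ and $\xi_1=0$, then $\xi_n=0$ and $x_{n+1}=\pi_1\cdots\pi_n$. This tends to zero only if $\sum h_n=\infty$.

(b) *Cluster points need not solve any of the mixed VIPs.* Let $H=C=\mathbf R^2$, $V=\mathrm{diag}(2,3)$ and $\gamma f\equiv(1,1)$. Then $x_\theta^*=((1+\theta)^{-1},(1+2\theta)^{-1})$. Let $h_n\to0$, and let $\theta_n$ alternate between $1$ and $0$ on intervals whose durations tend to infinity. In the phases with $\theta_n=0$, the sequence $\xi_n$ starts ever closer to $x_1^*$ and moves on a straight line toward $x_0^*$. By (I), the midpoint $(3/4,2/3)$ is a cluster point of $\{x_n\}$. It is not of the form $x_\theta^*$.

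(c) *Compactness of $\{G_np\}$ in Corollary 2.7 cannot be weakened to boundedness.* Let $H=\ell^2$ with orthonormal basis $\{\mathbf e_j\}$. Cut the indices into blocks $\Delta_j$ of duration in $[1,2]$. Define a linear mapping by $S\mathbf e_j=\rho_j\mathbf e_j$, where $0<\rho_j<1$ and $\rho_j^{\#\Delta_j}\ge1/2$. Then $S$ is firmly nonexpansive and $\Omega=\mathrm{Fix}(S)=\{0\}$. Take $S_n=S$, $x_1=0$ and $G_nx=x-\mathbf e_j$ for $n\in\Delta_j$. At the end of $\Delta_j$, the $j$th coordinate of the iterate is at least $(1-e^{-1})/2$, whereas $\xi_n\equiv0$.

## 3 Concluding Remarks

Theorems 2.1 and 2.2 go beyond [1] and the other work cited above in the following respects.

(i) The hypotheses of [1, Theorem 2.1(I)] imply $c>0$, $h_n\to0$, $\sum h_n=\infty$ and $\theta_\pm=0$, so that result is a special case of our part (I). We need neither asymptotic regularity, nor $\alpha_n=o(\sigma_n)$, nor separation of $\beta_n$ from $0$ and $1$. For example, if $c>0$, the choice $\alpha_n=\sigma_n=(n+1)^{-2}$, $\beta_n=(n+1)^{-1}$ gives strong convergence to $x_1^*$, although both weights are summable.

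(ii) For strongly monotone steering and vanishing, nonsummable steps, we determine the asymptotic behavior in norm whether or not a limit exists. The convergence criterion is exact for each individual problem. Its window averages are modeled on those of Kushner and Clark [12]. When $G_n\equiv G$, Corollary 2.7 gives back the strong convergence theorem for weakly regular sequences in [7]. In general, the operators $G_n$ need not converge or agree at any point.

(iii) Part (II) contains [1, Theorem 2.1(II)], and part (III) adds an estimate for the limit when the steps are small. The term containing $d$ in (2.4) cannot be dropped. Indeed, with $h_n=0$, algorithm (2.1) includes alternating projections onto two closed convex sets, for which $d>0$ is possible [15]. Our threshold $\delta$ comes from a compactness argument and is not explicit, and Corollary 2.8 answers the guarantee problem only under its stated assumptions.
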